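# The Limits of Diagonal Preconditioning for the Jacobians of Gaussian-Initialized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the activation and equilibrating the rows of the weight matrices are two architectural strategies proposed for training physics-informed neural networks. Both act on the product of layer Jacobians by placing diagonal matrices between the weights. We determine how far such matrices can improve the conditioning of this product, for a fixed number $L$ of square layers of width $n\to\infty$ with independent Gaussian weights. With high probability and up to logarithmic factors, the smallest attainable condition number is $n^{\max\{1,(L+1)/4\}}$, whereas row equilibration leaves it at $n^{(L+1)/2}$. Thus for $L\ge3$, diagonal scaling can take the square root of the condition number and can do no more. The lower bound holds simultaneously for all diagonal matrices, and hence for all differentiable coordinatewise activations, biases and inputs, even those chosen after seeing the weights. It is attained by positive diagonal matrices within $1/\log n$ of the identity.

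## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a differential equation by minimizing its residual together with a boundary loss (Raissi et al., 2019). The resulting optimization problems are often badly conditioned, which has prompted a search for architectures that are easier to train.

Saratchandran, Chng and Lucey (2024) propose two architectural changes: a Gaussian activation, and a diagonal preconditioner that gives each row of an inner weight matrix unit length. They motivate the second change through the chain rule. The Gauss–Newton matrix is built from products of layer Jacobians, so better conditioned factors should give better conditioned products. They present this argument as a heuristic. It leaves open how much equilibration gains, and how much a different preconditioner or activation could gain.

In this paper we answer both questions for the Jacobian of a block of square layers at Gaussian initialization, with fixed depth and large width. The derivative of a coordinatewise activation is diagonal, so both strategies fall under one problem: minimize the condition number of a product of Gaussian matrices over all diagonal matrices placed between and around the factors.

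Our contributions are the following. Each holds in the above setting, with high probability and up to powers of $\log n$.

1. We prove that every choice of diagonal matrices leaves a condition number of at least $n^{\max\{1,(L+1)/4\}}$. Their entries may have any signs and magnitudes, and may depend on all the weights.
2. We construct a preconditioner that attains this bound. For every $k$ at once, it also minimizes the ratio of the largest singular value to the $k$-th smallest.
3. We show that row equilibration gives $n^{(L+1)/2}$, the same order as no preconditioning. No rule that scales the rows of each layer using only their Gram matrix does better.

## 2 Related Work

**Diagonal preconditioning:** Van der Sluis (1969) proved that row equilibration of one $n\times n$ matrix is within a factor $\sqrt n$ of the best row scaling. This factor is omitted where the theorem is quoted by Saratchandran, Chng and Lucey (2024) and by Saratchandran, Wang and Lucey (2024). Dauphin et al. (2015) apply equilibration to network Hessians. Jambulapati et al. (2020) show that Jacobi scaling achieves at most the square of the optimal condition number. They and Qu et al. (2022) give algorithms for near-optimal scaling. These guarantees concern scalings of a single matrix. Our gain comes entirely from scalings between the factors of a product.

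**Activations and Jacobians:** Pennington et al. (2017) compute limiting Jacobian spectra by free probability, and conclude that deep networks with Gaussian weights cannot achieve dynamical isometry. Hanin and Nica (2020) and Haas et al. (2026) study products with random or fixed gates. None of these works optimizes the diagonal factors against the realized weights. Nguyen et al. (2021) bound the largest singular value uniformly over inputs by counting ReLU activation patterns. We need control of the smallest singular values, uniformly over a noncompact continuum of diagonal factors.

**Random matrices:** Szarek (1991) located the intermediate singular values of a Gaussian matrix. The exponent $(L+1)/2$ for an unscaled product is the known hard-edge scale; see Kuijlaars and Zhang (2014) for the complex case. Two devices in our proofs have precedents. Treating large coordinates separately in a net argument is familiar from Rudelson and Vershynin (2008). Projecting a random vector away from a small set of constraints is familiar from discrepancy theory (Lovett and Meka, 2015).

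## 3 Activations and Preconditioners: Insights through the Jacobian

### 3.1 Basics on layer Jacobians

Consider $L$ consecutive hidden layers of width $n$,
$$u_l=\phi_l(z_l),\qquad z_l=P_lW_lu_{l-1}+b_l,\qquad 1\le l\le L.$$
Here $u_0\in\mathbb R^n$ is the input to the block, $\phi_l$ is a differentiable coordinatewise activation, and $P_l$ is diagonal. In row equilibration, $(P_l)_{ii}$ is the reciprocal of the norm of row $i$ of $W_l$.

Throughout, the $W_l$ are independent $n\times n$ matrices with independent $N(0,1/n)$ entries. Other layerwise variances lead to the same conclusions.

For diagonal matrices $D=(D_0,\dots,D_L)$ put
$$J(D)=D_LW_LD_{L-1}\cdots D_1W_1D_0 .$$
By the chain rule, $\partial u_L/\partial u_0=J(D)$ with
$$D_0=I,\qquad D_l=\operatorname{diag}(\phi_l'(z_l))P_l. \tag{1}$$

We write $s_1\ge\dots\ge s_n$ for singular values and $\kappa=s_1/s_n$, with $\kappa=\infty$ for a singular matrix. The depth $L$ is fixed and $n$ is sufficiently large in terms of $L$. The notation $a\lesssim b$ means $a\le(\log n)^Cb$, where $C$ depends only on $L$. "W.h.p." means with probability $1-O_L(1/\log n)$.

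### 3.2 Motivation

The following count is only a heuristic, but it explains the exponent. Without preconditioning, the $k$-th smallest singular value of the product is about $(k/n)^{(L+1)/2}$. It is this small because the directions contracted by one layer overlap with those contracted by the next.

Removing the overlap between two $k$-dimensional subspaces takes $k^2$ equations, and a diagonal matrix supplies $n$ unknowns. One can therefore hope to repair about $\sqrt n$ singular values, after which the condition number would be $n^{(L+1)/4}$.

The count does not exclude scalings with entries of vastly different sizes, arranged to cancel across layers. Ruling these out is the main difficulty of the lower bound.

### 3.3 Main result

Let $\gamma_L=\max\{1,(L+1)/4\}$. We state the result for the condition number here. Appendix A.2 gives the general form, which covers every singular value.

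**Theorem 3.1.** *Fix $L\ge1$. W.h.p., simultaneously for all real diagonal matrices $D_0,\dots,D_L$,*
$$\kappa(J(D))\gtrsim n^{\gamma_L}.$$

The event in the theorem depends only on the weights. By (1), it covers every activation, bias, diagonal preconditioner and input at once, including activations that differ from neuron to neuron.

## 4 Preconditioned Architectures

### 4.1 Preconditioning one layer at a time

A *layerwise rule* sets $P_l=\psi_l(W_lW_l^T)$, where $\psi_l$ is a measurable map into the invertible diagonal matrices. Examples are $P_l=I$ and row equilibration. Since $\kappa(PW)^2=\kappa(PWW^TP)$, an optimal row scaling of each individual weight matrix can also be chosen in this way.

**Theorem 4.1.** *Fix $L\ge1$. For each layerwise rule, w.h.p.*
$$\kappa(P_LW_L\cdots P_1W_1)\gtrsim n^{(L+1)/2}.$$
*For $P_l=I$ and for row equilibration, w.h.p. this condition number is also $\lesssim n^{(L+1)/2}$.*

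### 4.2 Preconditioning across layers

To do better, a preconditioner should take account of both sides of an interface. Let $U,V$ be orthogonal matrices with columns $U_i,V_j$, and let $\circ$ denote the entrywise product. Let $Q$ be the orthogonal projection onto
$$\operatorname{span}\{U_i\circ V_j:\ ij\le n/\log^7n\},$$
and define
$$\mathcal E(U,V)=\operatorname{diag}(\mathbf 1-Q\mathbf 1). \tag{2}$$
This is the diagonal matrix $E$ nearest to $I$ in Frobenius norm for which $U_i^TEV_j=0$ for all of these pairs.

Start with $M_1=W_1^{-1}$. For $1\le l<L$, let $U$ contain the right singular vectors of $M_l$ and let $V$ contain the left singular vectors of $W_{l+1}^{-1}$, both in decreasing order of singular value. Set
$$D_l^\star=\mathcal E(U,V)^{-1},\qquad M_{l+1}=M_l\,\mathcal E(U,V)\,W_{l+1}^{-1}. \tag{3}$$
With $D_0^\star=D_L^\star=I$ we have $M_L=J(D^\star)^{-1}$.

**Theorem 4.2.** *Fix $L\ge1$. W.h.p. the matrices $D_l^\star$ are well defined, $\|D_l^\star-I\|\le1/\log n$ for all $l$, and*
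$$\kappa(J(D^\star))\lesssim n^{\gamma_L}.$$

The three theorems give the following exponents of $n$ in the condition number.

| Number of square layers | 1 | 2 | 3 | 4 | $L\ge3$ |
|---|---|---|---|---|---|
| No scaling, or row equilibration | 1 | 3/2 | 2 | 5/2 | $(L+1)/2$ |
| Best diagonal scaling | 1 | 1 | 1 | 5/4 | $(L+1)/4$ |

The bound of Theorem 3.1 is also attained within the equilibrated Gaussian architecture, at a prescribed input.

**Corollary 4.3.** *Use row equilibration and the activation $\phi(z)=e^{-z^2/s^2}$, with $s>0$. W.h.p., for every $u_0$ there are biases, depending on $u_0$ and the weights, for which $\kappa(\partial u_L/\partial u_0)\lesssim n^{\gamma_L}$ at $u_0$.*

*Proof.* The derivative $\phi'$ takes all sufficiently small positive values. For small $\eta>0$ we can therefore choose $z_l$ with $\operatorname{diag}(\phi'(z_l))P_l=\eta D_l^\star$. Put $u_l=\phi(z_l)$ and $b_l=z_l-P_lW_lu_{l-1}$. By (1), the Jacobian equals $\eta^LJ(D^\star)$. ∎

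## 5 Conclusion and Limitations

For a fixed number $L\ge3$ of wide square Gaussian layers, the best diagonal scaling halves the exponent of the Jacobian's condition number. No choice of activation improves on this, and row equilibration by itself leaves the exponent of the weight product unchanged.

These results concern the hidden-layer Jacobian at initialization. They do not determine the conditioning of the full PINN Hessian, which also involves the input and output layers, the differential operator and many collocation points. They are therefore compatible with equilibration helping training for other reasons. Corollary 4.3 treats one input at a time. We have not optimized the logarithmic factors, and we claim no gain from (2) at practical widths. Depth growing with width, and non-Gaussian weights, are not covered.

## A Appendix

### A.1 Notation and standard facts

**Notation:** Put $\ell=\log n$. Positive constants $c,C$ depend only on $L$ and may change from line to line. For $S\subset[n]$, $\Pi_S$ is the projection onto the coordinate subspace $\mathbb R^S$. "Haar" means uniformly distributed on the orthogonal group.

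**Gaussian matrices:** A standard Gaussian $q\times h$ matrix $G$ with $q\ge h$ satisfies $\mathbb Es_h(G)\ge\sqrt q-\sqrt h$ and $\mathbb E\|G\|\le\sqrt q+\sqrt h$. An $a$-Lipschitz function of $G$ falls $t$ below its mean with probability at most $e^{-t^2/2a^2}$, and likewise above (Davidson and Szarek, 2001).

**Weight distributions:** By orthogonal invariance we may write
$$W_l^{-1}=V^{(l)}\Lambda_lO_l^T,\qquad \Lambda_l=\operatorname{diag}(s_j(W_l^{-1}))_{j\le n},$$
where $V^{(l)},O_l$ are Haar and all $3L$ factors are independent.

For each $j\le n$, we have $cn/j\le s_j(W_l^{-1})\le Cn/j$ with probability at least $1-Ce^{-cj}$ (Szarek, 1991; see also Wei, 2016, Corollary 1.11). Also $\mathbb P(\|W_l^{-1}\|\ge tn)\le2.35/t$ (Sankar et al., 2006). Hence w.h.p., for all $l$,
$$\|W_l\|\le3,\qquad \|\Lambda_l\|\le n\ell,\qquad cn/j\le s_j(\Lambda_l)\le Cn/j\quad(\ell\le j\le n). \tag{4}$$
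This event depends only on the $\Lambda_l$. It implies $s_j(\Lambda_l)\lesssim n/j$ for every $j$.

By standard tail bounds, w.h.p. all rows of the $W_l$ have norm in $[1/2,2]$. Similarly, w.h.p. all entries of a Haar matrix have absolute value at most $3\sqrt{\ell/n}$.

**Matrix concentration:** We use two inequalities from Tropp (2012).

- If $X_t$ are independent positive semidefinite $m\times m$ matrices with $\|X_t\|\le R$, and $\mu=\lambda_{\min}(\sum\mathbb EX_t)$, then $\mathbb P(\lambda_{\min}(\sum X_t)\le\mu/2)\le me^{-\mu/8R}$.
- If $Y_t$ are fixed $i\times j$ matrices with $\|\sum Y_tY_t^T\|\le\sigma^2$ and $\|\sum Y_t^TY_t\|\le\sigma^2$, and $\varepsilon_t$ are independent uniform signs, then $\mathbb P(\|\sum\varepsilon_tY_t\|\ge r)\le(i+j)e^{-r^2/2\sigma^2}$.

### A.2 The general theorem

For invertible $M$ let $\kappa_k(M)=s_1(M)/s_{n+1-k}(M)=\|M\|\,s_k(M^{-1})$. For real $x\in[1,n]$ define
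$$w(x)=\min\{x,n/x\},\qquad f_L(x)=\frac nx\,w(x)^{(L-1)/2},\qquad \rho_L(k)=\max_{k\le x\le n}f_L(x).$$
Explicitly,
$$\rho_L(k)=\begin{cases}(n/k)^{(L+1)/2},&k\ge\sqrt n,\\ nk^{(L-3)/2},&k\le\sqrt n,\ L\le3,\\ n^{(L+1)/4},&k\le\sqrt n,\ L\ge3.\end{cases}$$
Changing the argument of $f_L$ or $\rho_L$ by a factor of at most $a\ge1$ changes its value by a factor of at most $a^L$.

**Theorem A.1.** *Fix $L\ge1$. W.h.p. both of the following hold.*

1. *For all invertible diagonal $D_0,\dots,D_L$ and all $k\in[n]$, $\kappa_k(J(D))\gtrsim\rho_L(k)$.*
2. *The matrices in (3) satisfy $\|D_l^\star-I\|\le1/\ell$, and $\kappa_k(J(D^\star))\lesssim\rho_L(k)$ for all $k\in[n]$.*

We have $\rho_L(1)=n^{\gamma_L}$, and a singular $D_l$ gives $\kappa=\infty$. Theorems 3.1 and 4.2 therefore follow from the case $k=1$.

For part 1, we follow a subspace through the factors of $J(D)^{-1}$. The subspace depends on $D$, but we keep it close to a member of a finite family of larger subspaces that does not. The largest entries of each diagonal factor are never discretized. We instead add their coordinate directions to the larger subspace, so their magnitudes do not enter the union bound.

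### A.3 Preliminary lemmas

**Lemma A.2.** *Let $H$ be a fixed $h$-dimensional subspace, let $O$ be Haar, let $S\subset[n]$ have size $q\ge4h$, and let $1\le j\le h$. With probability at least $1-2e^{-jq/32}$, there is a subspace of codimension at most $j$ in $OH$ on which*
$$\|\Pi_Sy\|\ge\tfrac1{12}\sqrt{q/n}\,\|y\|.$$

*Proof.* Let $G$ be a standard Gaussian $n\times h$ matrix with polar decomposition $G=UR$. Then $U$ is a uniform orthonormal frame independent of $R$, and its range has the law of $OH$. Let $G_S,U_S$ consist of the rows in $S$.

The sum of the $j$ smallest singular values of $G_S$ is $\sqrt j$-Lipschitz in Frobenius norm. Its mean is at least $j(\sqrt q-\sqrt h)\ge j\sqrt q/2$. Gaussian concentration gives
$$\mathbb P\big(s_{h-j+1}(G_S)\le\sqrt q/4\big)\le e^{-jq/32}.$$
This event occurs whenever $s_{h-j+1}(U_S)<\frac1{12}\sqrt{q/n}$ and $\|R\|\le3\sqrt n$. These two conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. So the first has probability at most $2e^{-jq/32}$. ∎

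A subspace $X$ is *$\delta$-close* to $H$ if $\operatorname{dist}(x,H)\le\delta\|x\|$ for all $x\in X$.

**Lemma A.3.** *Let $\mathcal H$ be a fixed finite family of $h$-dimensional subspaces. Suppose $1\le k\le h\le n/5$ and $0<\delta\le1/(48\sqrt n)$, and let $O$ be Haar. There is a family $\mathcal H'$ of at most $(6/\delta)^n|\mathcal H|$ subspaces of dimension $5h$, determined by $(\mathcal H,O,\delta)$, such that the following holds with probability at least $1-2^{n+1}|\mathcal H|e^{-kh/8}$.*

*For every subspace $X$ that is $\delta$-close to a member of $\mathcal H$, every invertible diagonal $T$, and every integer $q\in[4h,n]$, there is $X'\subset X$ with $\dim X'\ge\dim X-2k$ such that*

- *$\|TOx\|\ge\frac1{24}\sqrt{q/n}\,s_q(T)\|x\|$ for all $x\in X'$;*
- *$TOX'$ is $48\sqrt n\,\delta$-close to a member of $\mathcal H'$.*

*Proof.* Consider all spaces $\mathbb R^S+ZOH$, where $H\in\mathcal H$, $|S|=4h$, and $Z$ is diagonal with entries in $\delta\mathbb Z\cap[-1,1]$. There are at most $2^n(3/\delta)^n|\mathcal H|$ of them. Enlarge each to dimension $5h$ by appending standard basis vectors in order. This defines $\mathcal H'$.

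Apply Lemma A.2 with $j=k$ to every $H\in\mathcal H$ and every $A\subset[n]$ with $|A|\ge4h$. With the stated probability all these applications succeed. Denote the resulting subspaces of $OH$ by $H_A$.

Now fix $X,T,q$, with $X$ $\delta$-close to $H$, and let $\pi$ be the orthogonal projection onto $OH$. Let $S$ and $S'$ index the $4h$ and the $q$ largest diagonal entries of $T$ in absolute value. Put
$$X'=\{x\in X:\ \pi Ox\in H_S\cap H_{S'}\}.$$
This has codimension at most $2k$ in $X$. For a unit vector $x\in X'$ let $y=Ox$, so that $\|y-\pi y\|\le\delta$. For $A\in\{S,S'\}$,
$$\|\Pi_Ay\|\ge\tfrac1{12}\sqrt{|A|/n}\,(1-\delta)-\delta\ge\tfrac1{24}\sqrt{|A|/n}.$$
Taking $A=S'$ proves the first claim. Taking $A=S$ gives $\|Ty\|\ge\tau/(24\sqrt n)$, where $\tau=s_{4h}(T)$.

The entries of $\Pi_{S^c}T/\tau$ lie in $[-1,1]$. Round them toward zero to multiples of $\delta$, and call the result $Z$. The vector $\Pi_STy+\tau Z\pi y$ belongs to $\mathbb R^S+ZOH$. Its distance from $Ty$ is
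$$\tau\big\|(\Pi_{S^c}T/\tau-Z)y+Z(y-\pi y)\big\|\le2\delta\tau\le48\sqrt n\,\delta\,\|Ty\|.$$
This proves the second claim. ∎

### A.4 Proof of Theorem A.1, part 1

**Proposition A.4.** *There are constants $c_0,C_0,c>0$, depending only on $L$, such that w.h.p.*
$$\kappa_k(J(D))\ge c\,\frac nk\Big(\frac nh\Big)^{(L-1)/2}$$
*for all invertible diagonal $D_0,\dots,D_L$ and all positive integers $k,h$ with $4Lk\le h\le c_0n$ and $kh\ge C_0n\ell$.*

*Proof.* Condition on matrices $\Lambda_l$ satisfying (4). Put
$$p=\lceil n/(2L+2)\rceil,\qquad c_0=5^{-2L}/(2L+2).$$
The constant $C_0\ge1$ is chosen below. Fix admissible $k,h$ and let $m=4Lk$. Then $\ell\le k\le m\le h$ and $5^{2L}h\le p$.

Write $E_l=D_l^{-1}$. Substituting the singular value decompositions gives
$$J(D)^{-1}=E_0W_1^{-1}E_1\cdots W_L^{-1}E_L=(T_{2L-1}\Omega_{2L-1})\cdots(T_1\Omega_1)\,\Lambda_L\Omega_0E_L.$$
Here the $\Omega_t$ are independent Haar matrices, and
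$$(T_1,\dots,T_{2L-1})=(E_{L-1},\Lambda_{L-1},E_{L-2},\dots,\Lambda_1,E_0).$$

*Step 1: an event that does not involve $D$.* Apply Lemma A.2 to $\Omega_0^T\mathbb R^{[2m]}$, with $j=m$, for every $S$ of size $p\ge8m$. After transposing, we obtain
$$s_m(\Pi_{[2m]}\Omega_0\Pi_S)\ge c$$
for all such $S$. The failure probability is at most $2^{n+1}e^{-mp/32}\le2^{n+1}e^{-kh/8}$.

Since $s_{2m}(\Lambda_L)\ge cn/k$, each such $S$ then has an $m$-dimensional subspace $Y_S\subset\mathbb R^S$ with
$$\|\Lambda_L\Omega_0y\|\ge c(n/k)\|y\|\qquad(y\in Y_S). \tag{5}$$
Let $\mathcal H_0$ contain, for each $S$, one $h$-dimensional subspace containing $\Lambda_L\Omega_0Y_S$.

Put $h_t=5^th$ and $\delta_t=n^{t-2L}$. For $t=1,\dots,2L-1$, condition on $\Omega_0,\dots,\Omega_{t-1}$ and apply Lemma A.3 to $(\mathcal H_{t-1},\Omega_t,\delta_{t-1})$. Call the new family $\mathcal H_t$. The hypotheses hold because $5h_{t-1}\le p$ and $\delta_{t-1}\le n^{-2}$. For large $n$ we also have $48\sqrt n\,\delta_{t-1}\le\delta_t$.

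Every family has size at most $2^n(6n^{2L})^{2Ln}\le e^{Cn\ell}$, where $C$ does not depend on $C_0$. Since $kh\ge C_0n\ell$, a large enough $C_0$ makes the total failure probability at most $e^{-n}$, even after summing over all $t$ and the at most $n^2$ pairs $(k,h)$.

*Step 2: expansion of the inverse.* Assume this event, and let $D$ be arbitrary. Let $S$ index the $p$ largest entries of $E_L$ in absolute value. By (5), the map $\Lambda_L\Omega_0E_L$ expands every vector of $E_L^{-1}Y_S$ by at least $c(n/k)s_p(E_L)$. The image $X_0$ has dimension $m$ and lies in a member of $\mathcal H_0$.

Define $X_t=T_t\Omega_tX_{t-1}'$ successively by Lemma A.3, choosing $q$ as follows.

- If $T_t=E_l$, take $q=p$. The expansion on $X_{t-1}'$ is at least $c\,s_p(E_l)$.
- If $T_t=\Lambda_l$, take $q=4h_{t-1}$. By (4), the expansion is at least $c\sqrt{q/n}\,(n/q)\ge c\sqrt{n/h}$.

The last subspace has dimension at least $m-2k(2L-1)=2k$. All factors are invertible, so each of its vectors is the image of a vector that undergoes all of these expansions. Therefore
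$$s_k(J(D)^{-1})\ge c\,\frac nk\Big(\frac nh\Big)^{(L-1)/2}\prod_{l=0}^Ls_p(E_l). \tag{6}$$

*Step 3: the norm of the product.* Each of the $2L+1$ factors $B$ of $J(D)$ satisfies $\|Bx\|\ge\|x\|/s_p(B^{-1})$ on a subspace of codimension $p-1$. Pull these subspaces back to the input space. They share a nonzero vector, because $(2L+1)(p-1)<n$. By (4), $s_p(W_l^{-1})\le C$. Hence
$$\|J(D)\|\ge c\prod_{l=0}^Ls_p(E_l)^{-1}.$$
Multiplying this by (6) proves the proposition. ∎

To deduce part 1, first let $\ell^2\le k\le n/\ell$. The choice $h=\max\{4Lk,\lceil C_0n\ell/k\rceil\}$ is admissible for large $n$, and $n/h\gtrsim w(k)$. So $\kappa_k\gtrsim f_L(k)$ in this range.

For $k<\ell^2$ we have $\kappa_k\ge\kappa_{\lceil\ell^2\rceil}\gtrsim f_L(\lceil\ell^2\rceil)\gtrsim f_L(k)$. For $k>n/\ell$ we have $f_L(k)\lesssim1\le\kappa_k$.

Finally, every real $x\in[k,n]$ satisfies $\kappa_k\ge\kappa_{\lceil x\rceil}\gtrsim f_L(x)$. Maximizing over $x$ gives $\kappa_k\gtrsim\rho_L(k)$. ∎

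### A.5 Proof of Theorem A.1, part 2

We first show that (2) removes the prescribed overlaps while keeping the others small. Write $U_{\le i}$ for the first $i$ columns of $U$, and put $b=n/\ell^7$.

**Lemma A.5.** *Let $U,V$ be independent Haar matrices and $E=\mathcal E(U,V)$. W.h.p.:*

- *(a) $U_i^TEV_j=0$ whenever $ij\le b$;*
- *(b) $\|E-I\|\le1/(2\ell)$;*
- *(c) $\|U_{\le i}^TEV_{\le j}\|\le12\ell\sqrt{\max\{i,j\}/n}$ for all $i,j\in[n]$.*

*Proof.* Claim (a) holds because $U_i^TEV_j=\langle(I-Q)\mathbf 1,U_i\circ V_j\rangle$.

*Step 1: the diagonal of $Q$.* Let $\Gamma=\{(i,j):ij\le b\}$, so that $|\Gamma|\le2b\ell$. Generate $U,V$ by Gram–Schmidt from independent standard Gaussian columns $g_i$ and $g_j'$. The set $\Gamma$ is closed under decreasing either index. Hence $Q$ is also the projection onto the range of the matrix $Z$ with columns $g_i\circ g_j'$, $(i,j)\in\Gamma$.

Condition on all the Gaussian entries having absolute value at most $3\sqrt\ell$, which holds w.h.p. The entries remain independent and centered, with a common variance $\nu\ge1/2$. The rows $\zeta_t$ of $Z$ are therefore independent, with
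$$\mathbb E\zeta_t\zeta_t^T=\nu^2I,\qquad \|\zeta_t\|^2\le81\ell^2|\Gamma|\le162n/\ell^4.$$
The first inequality of Tropp gives $Z^TZ\succeq(n/8)I$, except with probability at most $ne^{-c\ell^4}$. Thus w.h.p.
$$Q_{tt}=\zeta_t^T(Z^TZ)^{-1}\zeta_t\le C\ell^{-4}\qquad\text{for all }t. \tag{7}$$

*Step 2: symmetrization.* Let $\varepsilon$ be an independent vector of uniform signs and let $\Theta=\operatorname{diag}(\varepsilon)$. The pair $(U,\Theta V)$ has the same law as $(U,V)$, so it suffices to prove (b) and (c) for this pair. Its projection is $\Theta Q\Theta$. Consequently $E'=\mathcal E(U,\Theta V)$ satisfies
$$E'=I-\Theta\operatorname{diag}(Q\varepsilon),\qquad E'\Theta=\operatorname{diag}((I-Q)\varepsilon).$$

Fix $U,V$ satisfying (7) and having entries of absolute value at most $3\sqrt{\ell/n}$. Since $\sum_rQ_{tr}^2=Q_{tt}$, Hoeffding's inequality gives
$$\mathbb P\big(\|Q\varepsilon\|_\infty>1/(2\ell)\big)\le2ne^{-c\ell^2}.$$
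This proves (b).

For (c), let $a_t^T$ and $d_t^T$ be the rows of $U_{\le i}$ and $V_{\le j}$. Then
$$U_{\le i}^TE'\Theta V_{\le j}=\sum_r\varepsilon_rY_r,\qquad Y_r=\sum_t(I-Q)_{rt}\,a_td_t^T.$$
Multiplication by the projection $I-Q$ does not increase Frobenius norm. So for any $y\in\mathbb R^j$,
$$\sum_r\|Y_ry\|^2\le\sum_t\|a_t\|^2\langle d_t,y\rangle^2\le\frac{9\ell i}{n}\|y\|^2.$$
The transposes satisfy the same bound with $j$ in place of $i$. Apply the second inequality of Tropp with $\sigma^2=9\ell\max\{i,j\}/n$ at the threshold $4\sigma\sqrt\ell$. The failure probability is at most $2n\cdot n^{-8}$. A union bound over $i,j$ proves (c). ∎

**Lemma A.6.** *Let $1\le l<L$, and let $U,V,E$ satisfy (a) and (c) of Lemma A.5. Suppose $0\le\mu_i\lesssim\rho_l(i)$ and $0\le\lambda_j\lesssim n/j$ for all $i,j$. Then the matrix*
$$N=\operatorname{diag}(\mu)\,U^TEV\operatorname{diag}(\lambda)$$
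*satisfies $s_k(N)\lesssim\rho_{l+1}(k)$ for all $k$.*

*Proof.* Split $N$ into $O(\ell^2)$ blocks $N_{\alpha\beta}$, with row indices in $[\alpha,2\alpha)$ and column indices in $[\beta,2\beta)$, where $\alpha,\beta\le n$ are powers of two. By (a), a block vanishes if $4\alpha\beta\le b$.

For any other block, choose $x\in[\alpha,n]$ with $\rho_l(\alpha)=f_l(x)$. Then $x\beta\gtrsim n$, and (c) gives
$$\|N_{\alpha\beta}\|\lesssim f_l(x)\,\frac n\beta\sqrt{\frac{\max\{x,\beta\}}n}. \tag{8}$$

If $\beta\ge x$, then $n/\beta\le n/x$ and $n/\beta\lesssim x$, so $n/\beta\lesssim w(x)$. The right side of (8) equals $f_l(x)\sqrt{n/\beta}\lesssim f_{l+1}(x)$.

If $\beta<x$, then in the same way $n/x\lesssim w(\beta)$. The right side of (8) equals
$$\frac n\beta\sqrt{\frac nx}\,w(x)^{(l-1)/2}\le\frac n\beta\Big(\frac nx\Big)^{l/2}\lesssim f_{l+1}(\beta).$$
In both cases $\|N_{\alpha\beta}\|\lesssim\rho_{l+1}(\min\{\alpha,\beta\})$.

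Let $K$ be the largest power of two with $K\le(k+1)/2$, so that $K\ge k/4$. Setting the first $K-1$ rows and columns of $N$ to zero is a perturbation of rank at most $k-1$. Hence
$$s_k(N)\le\sum_{\alpha,\beta\ge K}\|N_{\alpha\beta}\|\lesssim\rho_{l+1}(K)\lesssim\rho_{l+1}(k).\qquad∎$$

We now prove part 2. By induction, the matrices in (3) have the form $M_l=A_lO_l^T$, where $A_l$ depends only on $(V^{(i)},\Lambda_i)_{i\le l}$ and $(O_i)_{i<l}$. Choose an ordered right singular basis $R_l$ of $A_l$ measurably. Then $U^{(l)}=O_lR_l$ is an ordered right singular basis of $M_l$, and we use it in (3). It is Haar and independent of $V^{(l+1)}$.

So w.h.p. (4) holds and the conclusions of Lemma A.5 hold at all $L-1$ interfaces. By (b), each $D_l^\star$ exists and $\|D_l^\star-I\|\le1/\ell$.

We have $s_k(M_1)\lesssim n/k=\rho_1(k)$. The singular values of $M_{l+1}$ are those of
$$\operatorname{diag}(s_i(M_l))\,U^{(l)T}\,\mathcal E(U^{(l)},V^{(l+1)})\,V^{(l+1)}\Lambda_{l+1}.$$
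Lemma A.6 and induction give $s_k(M_L)\lesssim\rho_L(k)$. Since $M_L=J(D^\star)^{-1}$ and $\|J(D^\star)\|\le6^L$, part 2 follows. ∎

### A.6 Equilibrated preconditioning

**Lemma A.7.** *If $B\ne0$ is a fixed $n\times n$ matrix and $\theta$ is uniform on the unit sphere, then for every $\epsilon>0$,*
$$\mathbb P\big(\|B\theta\|\le\epsilon\|B\|_F/\sqrt n\big)\le5\epsilon.$$

*Proof.* Assume $\|B\|_F=1$. For a standard Gaussian vector $g$ and $\eta>0$,
$$\mathbb P(\|Bg\|\le\eta)\le\sqrt e\;\mathbb Ee^{-\|Bg\|^2/2\eta^2}=\sqrt e\prod_i\big(1+s_i(B)^2/\eta^2\big)^{-1/2}\le\sqrt e\,\eta.$$
The direction of $g$ is independent of its norm, and $\mathbb P(\|g\|\le2\sqrt n)\ge3/4$. Taking $\eta=2\epsilon$ bounds the required probability by $\frac83\sqrt e\,\epsilon\le5\epsilon$. ∎

*Proof of Theorem 4.1.* Put $B_l=P_lW_l$. Multiplying $W_l$ on the right by an independent Haar matrix $\Omega_l$ changes neither its law nor $P_l$. So we may condition on the $B_l$ and study
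$$J=B_L\Omega_L\cdots B_1\Omega_1,\qquad J^{-T}=B_L^{-T}\Omega_L\cdots B_1^{-T}\Omega_1.$$

For any fixed matrix $A$ with top left singular vector $y$, we have $\|B\Omega A\|\ge\|A\|\,\|B\Omega y\|$, and $\Omega y$ is uniform on the sphere. Apply Lemma A.7 with $\epsilon=1/\ell$ successively in both products. W.h.p.,
$$\kappa(J)\gtrsim\kappa(B_1)\prod_{l=2}^L\frac{\|B_l\|_F\|B_l^{-1}\|_F}{n}. \tag{9}$$
Theorem 3.1 for a single layer gives $\kappa(B_1)\gtrsim n$.

Let $v$ be the top right singular vector of $W_l^{-1}$. By Cauchy–Schwarz and the bound on the row norms,
$$\|B_l\|_F\|B_l^{-1}\|_F\ge\sum_i\|W_l^Te_i\|\,\|W_l^{-1}e_i\|\ge\tfrac12\|W_l^{-1}\|\sum_i|v_i|.$$
By (4), $\|W_l^{-1}\|\gtrsim n$. Since $v$ is a column of a Haar matrix, w.h.p. $\sum_i|v_i|\ge1/\|v\|_\infty\gtrsim\sqrt n$. Each factor of the product over $l$ in (9) is therefore $\gtrsim\sqrt n$, which gives $\kappa(J)\gtrsim n^{(L+1)/2}$.

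For $P_l=I$ or row equilibration, w.h.p. $\|P_l\|\le2$ and $\|P_l^{-1}\|\le2$. Then (4) gives $\|J\|\le6^L$ and $\|B_l^{-1}\|_F^2\lesssim\sum_j(n/j)^2\lesssim n^2$. Applying the identity $\mathbb E\|B\Omega A\|_F^2=\|B\|_F^2\|A\|_F^2/n$ repeatedly, we get
$$\mathbb E_\Omega\|J^{-1}\|_F^2=n^{1-L}\prod_{l=1}^L\|B_l^{-1}\|_F^2\lesssim n^{L+1}.$$
Markov's inequality now gives $\kappa(J)\lesssim n^{(L+1)/2}$ w.h.p. ∎
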